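\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\title{\Large\bfseries Which saddle points does gradient descent escape\\ in the training of shallow ReLU networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

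\begin{document}

\maketitle

\begin{abstract}
Randomly initialized gradient descent is known to avoid strict saddle points of sufficiently regular loss functions.
We show that, for shallow rectified linear unit (ReLU) networks, strictness is neither sufficient nor necessary for avoidance. What matters is whether a neuron degenerates.
For scalar input and an open set of target functions, we prove that gradient descent with Glorot initialization and any small constant stepsize converges to a strict saddle point, with a probability that tends to one exponentially in the width.
The cause is a stable oscillation that drives neurons to zero and that is absent from the gradient flow.
In the opposite direction, we consider networks without biases, of any width and any input dimension at least two, and a generic smooth target function.
Away from the stability threshold of the stepsize, we prove that gradient descent almost surely avoids all saddle points without degenerate neurons, including the nonstrict ones.
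\end{abstract}


\section{Introduction}

The training of a neural network is a nonconvex problem. The most basic guarantee one can hope for is that a convergent run of gradient descent ends in a local minimum.
The usual route to such a guarantee has two steps.
One shows that the saddle points of the loss are \emph{strict}, so that the loss decreases quadratically in some direction.
Then one uses a center-stable manifold theorem to show that strict saddle points attract only a null set of initial values \cite{LSJR,LPPSJR,MB}.

Cheridito, Jentzen, and Rossmannek \cite{CJR} followed this route for shallow ReLU networks with scalar input and an affine target function. Avoidance of strict saddle points in other ReLU models is shown in \cite{IJR,LLWW}.
Two kinds of saddle points lie beyond this method.
The first kind has a \emph{degenerate} neuron, that is, a neuron whose inner parameters vanish.
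The loss has no Hessian there. Such points are excluded by hypothesis in \cite{CJR}, where the removal of this hypothesis is named as a goal.
The second kind is smooth but not strict.
These points appear for general target functions, because duplicating a neuron creates a plateau of critical points along which the curvature changes sign \cite{FA,DLS}.
In this article, we treat both kinds and obtain opposite answers.

Consider a neuron with inner parameters $u$ and output weight $v$.
The gradient flow conserves $|u|^2-v^2$ \cite{DHL}, so it can drive $(u,v)$ to zero only from a null set.
One might expect the same of gradient descent with a small stepsize $\gamma$.
However, a small neuron changes the loss by approximately $v\Phi(u)$, where $\Phi$ is positively homogeneous of degree one.
For $v>0$, one step of the algorithm therefore acts on $y=u/(\gamma v)$ approximately by
\[
	y\mapsto y-\nabla\Phi(y),
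\]
and this map does not depend on $\gamma$.
Suppose it has a stable orbit of period two on which $\Phi$ is positive.
A neuron that comes close to this orbit never leaves it, and $v$ shrinks by the factor $1-\gamma^2\Phi(y)$ in every step.
The neuron converges to zero, although reversing the sign of $v$ would lower the loss at second order.
Reducing the stepsize slows this process down but does not prevent it.
Our first theorem shows that it can be the typical outcome of training.

\begin{theorem}\label{thm_negative}
Let $0<\alpha<\beta$.
There exist a nonempty open set $\mathcal F\subseteq C([\alpha,\beta],\R)$ and constants $C,\kappa,\gamma_0>0$ such that the following holds for all $f\in\mathcal F$, $\gamma\in(0,\gamma_0]$, and $N\in\N$.
For $\theta=(w,b,v,c)\in\R^{3N+1}$, let
\[
	\Net_\theta(x)=c+\sum_{j=1}^N v_j\max\{w_jx+b_j,0\},
	\qquad
	\Loss(\theta)=\int_\alpha^\beta(\Net_\theta(x)-f(x))^2\,dx.
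\]
Then, there is an open set $\Omega\subseteq\R^{3N+1}$ with the following properties.
\begin{enumerate}[\rm (i)]\itemsep=0em
\item From every point of $\Omega$, gradient descent with stepsize $\gamma$ converges to a strict saddle point $\theta^*$ of $\Loss$.
At least $\kappa\gamma N$ neurons of $\theta^*$ satisfy $w_j=b_j=v_j=0$, and there is a unit vector $\xi$ with $\Loss(\theta^*+s\xi)\le\Loss(\theta^*)-\kappa s^2$ for all $s\in[0,\kappa]$.
\item If $b=0$, $c=0$, and all $w_j,v_j$ are independent and uniform on $[-\sqrt{6/(N+1)},\sqrt{6/(N+1)}]$, then $\theta\in\Omega$ with probability at least $1-Ce^{-\kappa\gamma N}$.
\end{enumerate}
\end{theorem}

The network and the loss are those of \cite{CJR}, and the distribution in (ii) is the standard initialization of Glorot and Bengio \cite{GB}.
Two further results show that the phenomenon is not tied to this construction.
On every interval and for every width, the target functions for which a strict saddle point attracts an open set are dense in $L^2$ (Proposition \ref{prop_dense}). In particular, they come arbitrarily close to every affine function.
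For networks without biases, every smooth positive target function has an attracting strict saddle point, and its basin does not become small as $\gamma\to0$ (Proposition \ref{prop_cone}).

Our second theorem shows that, for networks without biases and generic target functions, degenerate neurons are the only obstruction. We write $\Sph$ for the unit sphere in $\R^d$.

\begin{theorem}\label{thm_positive}
Let $d\ge2$ and $N\in\N$, let $\mu$ be a measure on $\Sph$ with a smooth positive density $\varrho$, and let $f_0\in C^\infty(\Sph,\R)$.
For Lebesgue almost every polynomial $p$ of degree at most $4N+2$, the target function $f=f_0+p/\varrho$ has the following property.
For $\theta=(u_j,v_j)_{j=1}^N\in(\R^d\times\R)^N$, let
\[
	\Net_\theta(x)=\sum_{j=1}^N v_j\max\{u_j\cdot x,0\},
	\qquad
	\Loss(\theta)=\int_\Sph(\Net_\theta-f)^2\,d\mu.
\]
Then, for almost all $\gamma\in(0,\infty)$ and almost all initial values, the following holds.
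If gradient descent converges to a point $\theta^*$ with $u_j^*\ne0$ for all $j$, and if the largest eigenvalue of $\nabla^2\Loss(\theta^*)$ is not exactly $2/\gamma$, then $\theta^*$ is a local minimum of $\Loss$ and the convergence is exponentially fast.
\end{theorem}

Constant $\varrho$ covers Gaussian inputs with positively homogeneous target functions.
The condition on the largest eigenvalue holds automatically for small $\gamma$ on compact sets of networks without degenerate neurons.
The theorem cannot be proved by verifying strictness: every local minimum of width $N-1$ without degenerate neurons gives rise to nonstrict saddle points of width $N$.
We show instead that a trajectory converging to such a point does so at rate $O(1/k)$.
Either the Hessians along the trajectory then have negative curvature of order $1/k$, or the trajectory converges so fast that its neighbors cannot follow it.
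Both alternatives confine the trajectory to a null set.

Several earlier results are close to ours.
Holzm\"uller and Steinwart \cite{HS} discovered that wide networks with zero initial biases can get stuck at a linear regression fit because their breakpoints never reach the data.
We use their idea for the bulk of the neurons in Theorem \ref{thm_negative}, but we also have to control the neurons whose breakpoints do enter the data.
Gradient noise is known to make neurons collapse \cite{CKYG}, whereas our algorithm is deterministic.
J.~Li \cite{Li} and S.~Li and Hu \cite{LH} constructed nonsmooth functions on which perturbed subgradient methods with vanishing stepsizes converge to Clarke critical points that are not local minima.
Concerning Theorem \ref{thm_positive}, Benning and Dereich \cite{BD} proved for analytic activations that generic losses are Morse on the set of irredundant networks. The first step of our proof is a ReLU counterpart of this, but the nonstrict saddle points are redundant networks.
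Achour, Hryniewicz, and Westdickenberg \cite{AHW} used a blow-up to show that gradient flows avoid certain nonstrict saddle points, and our rescaling in Section \ref{sec_asymptotics} is in that spirit.
Their criterion concerns the first nonvanishing Taylor term. It does not apply when that term is a positive semidefinite Hessian, as it is here.

We do not decide whether saddle points with degenerate neurons can attract an open set for an exactly affine target function.
Like the results of \cite{CJR}, Theorem \ref{thm_positive} is a statement about convergent trajectories. We do not prove it for networks with biases.

\subsection{Structure}

Section \ref{sec_abstract} contains an avoidance theorem for nonstrict saddle points and a criterion for the collapse of a neuron.
Section \ref{sec_application} gives a first example of an attracting saddle point.
We prove Theorem \ref{thm_negative} in Section \ref{sec_scalar} and Theorem \ref{thm_positive} in Section \ref{sec_biasfree}.
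The proof of the avoidance theorem is deferred to Section \ref{sec_proof}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $\norm{\cdot}$ for the $L^2$-norm, and $\norm{\cdot}_\infty$ for the supremum norm.
The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.
The index $k$ counts iterations. When we follow a single neuron, we drop its index $j$.
A neuron $(u,v)$ is \emph{degenerate} if $u=0$ and \emph{flat} if $v=0$.
In gradient descent, the derivative of the ReLU at zero is taken to be zero. This convention only matters at degenerate neurons.

A point $\theta$ is a \emph{saddle point} of $\Loss$ if all one-sided directional derivatives at $\theta$ are nonnegative and $\theta$ is not a local extremum.
It is \emph{strict} if $\limsup_{s\downarrow0}s^{-2}(\Loss(\theta+s\xi)-\Loss(\theta))<0$ for some $\xi$.
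Where $\Loss$ is twice differentiable, these are the usual notions.
A \emph{critical point} is a point of differentiability with vanishing gradient.


\section{Avoidance and attraction}\label{sec_abstract}

\subsection{An avoidance theorem for nonstrict saddle points}

\begin{assumption}\label{asmp}
Let $U\subseteq\R^\dd$ be an open set of full measure, and let $\Loss\in C^2(U,\R)$ have a locally Lipschitz continuous Hessian.
For $\gamma>0$, let $F_\gamma\colon\R^\dd\to\R^\dd$ satisfy $F_\gamma(\theta)=\theta-\gamma\nabla\Loss(\theta)$ for all $\theta\in U$.
\end{assumption}

In the next theorem, the map $\pi$ records coordinates that vanish at the saddle points of interest.
The hypotheses concern one trajectory at a time and need not hold uniformly.

\begin{theorem}\label{thm_avoid}
Let Assumption \ref{asmp} hold, let $\gamma>0$, and let $\pi\in C^1(U,\R^m)$.
There is a null set $\mathcal W\subseteq\R^\dd$ with the following property.
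Suppose $\theta_k=F_\gamma^k(\theta_0)$ converges to a point $\theta^*\in U$ such that $\pi(\theta^*)=0$ and all eigenvalues of $\nabla^2\Loss(\theta^*)$ lie in $[0,2/\gamma)$.
Let $\Ker$ be the kernel of $\nabla^2\Loss(\theta^*)$, and assume one of the following.
\begin{enumerate}[\rm (a)]\itemsep=0em
\item We have $|\theta_k-\theta^*|=O(1/k)$, the sequence $k\pi(\theta_k)$ converges, and the quadratic forms $k\nabla^2\Loss(\theta_k)|_\Ker$ converge to a form $Q$ that takes a negative value and vanishes on $\Ker\cap\ker\pi'(\theta^*)$.
\item We have $|\theta_k-\theta^*|=O(k^{-5/4})$, and $\pi'(\theta^*)$ is not identically zero on $\Ker$.
\end{enumerate}
Then, $\theta_k\in\mathcal W$ for some $k$.
\end{theorem}

We combine this with the following consequence of \cite{CJR}.

\begin{lemma}\label{lem_stepsize}
Let Assumption \ref{asmp} hold.
For almost all $\gamma>0$, preimages of null sets under $F_\gamma$ are null sets, and only a null set of initial values leads to a limit in $U$ at which $\nabla^2\Loss$ has an eigenvalue outside $[0,2/\gamma]$.
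\end{lemma}

\begin{proof}
For each $\theta\in U$, the matrix $I-\gamma\nabla^2\Loss(\theta)$ is singular for only finitely many $\gamma$.
By Fubini's theorem, for almost all $\gamma$, the Jacobian of $F_\gamma$ is invertible on an open subset of $U$ of full measure.
For such a map, \cite[Lemma 2.4]{CJR} states that preimages of null sets are null.
Since the Jacobian is locally Lipschitz on $U$, \cite[Theorem 1.1]{CJR} states that the fixed points in $U$ with a symmetric Jacobian of spectral radius greater than one attract only a null set.
\end{proof}

\subsection{Traps}

We call a map $g\colon\R^m\to\R^m$ a \emph{field} if it is bounded and $g(su)=g(u)$ for all $s>0$.
Under gradient descent, every ReLU neuron obeys a recursion
\begin{equation}\label{eq_neuron}
	u_{k+1}=u_k-\gamma v_k\,g_k(u_k),\qquad v_{k+1}=v_k-\gamma\,u_k\cdot g_k(u_k)
\end{equation}
for some fields $g_k$.
While $v_k>0$, the ratio $z=u_k/v_k$ is mapped to $(z-\gamma g)/(1-\gamma z\cdot g)$, where $g=g_k(z)$.
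To control this ratio, we will use the elementary inequality
\begin{equation}\label{eq_ratio}
	|z-\gamma g|^2-|z|^2(1-\gamma z\cdot g)^2\le-2\gamma(1-|z|^2)\,z\cdot g+\gamma^2|g|^2.
\end{equation}

\begin{definition}
Let $g$ be a field and $T(y)=y-g(y)$.
A pair $(y_1,y_2)$ is a \emph{trap} for $g$ if $g$ is continuously differentiable near both points and
\[
	T(y_1)=y_2,\qquad T(y_2)=y_1,\qquad |T'(y_2)T'(y_1)|<1,\qquad y_i\cdot g(y_i)>0\quad(i=1,2).
\]
\end{definition}

\begin{lemma}\label{lem_trap}
Let $(y_1,y_2)$ be a trap for $g$.
There are $\eps,a,C>0$ with the following property.
If $\gamma\le\eps$, $v_0>0$, $|u_0/(\gamma v_0)-y_1|\le\eps$, and $\norm{g_k-g}_\infty\le\eps$ for all $k<n$, then the solution of \eqref{eq_neuron} satisfies
\[
	0<v_k\le(1-a\gamma^2)^kv_0,\qquad |u_k|\le C\gamma v_k\qquad\text{for all }k\le n.
\]
\end{lemma}

\begin{proof}
Take small closed balls $B_1,B_2$ centered at $y_1,y_2$ and a number $a>0$ such that $T$ is Lipschitz and $y\cdot g(y)\ge2a$ on both balls, $T$ maps $B_1$ into the interior of $B_2$, and $T^2$ is a strict contraction on $B_1$.
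Put $z_k=u_k/(\gamma v_k)$.
If $v_k>0$ and $z_k\in B_1\cup B_2$, then
\begin{equation}\label{eq_rescaled}
	v_{k+1}=\big(1-\gamma^2z_k\cdot g_k(z_k)\big)v_k,\qquad
	z_{k+1}=\frac{z_k-g_k(z_k)}{1-\gamma^2z_k\cdot g_k(z_k)}.
\end{equation}
For small $\eps$, this gives $0<v_{k+1}\le(1-a\gamma^2)v_k$ and $z_{k+1}=T(z_k)+O(\eps)$.
Hence, $z_k\in B_1$ implies $z_{k+1}\in B_2$ and $z_{k+2}=T^2(z_k)+O(\eps)\in B_1$.
The claim follows by induction.
\end{proof}


\section{A first application}\label{sec_application}

In this section, we consider the networks of Theorem \ref{thm_positive} with any $f\in C^\infty(\Sph,\R)$.
Let $U$ be the set of networks without degenerate neurons, and let $\sigma_u(x)=\max\{u\cdot x,0\}$.
For $h\in L^2(\mu)$, define
\[
	g_h(u)=\int_{\{u\cdot x>0\}}h(x)\,x\,d\mu(x),\qquad \Phi_h(u)=u\cdot g_h(u)=\langle h,\sigma_u\rangle.
\]
Then, $\nabla\Phi_h=g_h$ away from the origin and $\norm{g_h}_\infty\le C\norm{h}$.
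We put $h_\theta=2(\Net_\theta-f)$ and $\Phi_\theta=\Phi_{h_\theta}$.
Every neuron obeys \eqref{eq_neuron} with $g_k=g_{h_{\theta_k}}$.
If a neuron of $\theta$ equals $(0,0)$, and if $\xi$ equals $(u,v)$ in the coordinates of this neuron and vanishes elsewhere, then
\begin{equation}\label{eq_zero}
	\Loss(\theta+s\xi)=\Loss(\theta)+s^2v\,\Phi_{\theta}(u)+s^4v^2\norm{\sigma_u}^2\qquad(s\ge0).
\end{equation}

\begin{lemma}\label{lem_regular}
The kernel $K(u,u')=\langle\sigma_u,\sigma_{u'}\rangle$ has locally Lipschitz second derivatives on $(\R^d\setminus\{0\})^2$ and is smooth where $u,u'$ are linearly independent.
The functions $\Phi_f$ and $u\mapsto(\nabla_uK)(u,u)$ are smooth on $\R^d\setminus\{0\}$, and $(\nabla_u^2K)(u,u)=0$.
In particular, Assumption \ref{asmp} holds.
For $\theta\in U$ and $\xi=(\dot u_j,\dot v_j)_j$,
\begin{equation}\label{eq_hessian}
	\nabla^2\Loss(\theta)[\xi,\xi]=2\norm{\Net'_\theta\xi}^2+\sum_{j}\Big(2\dot v_j\nabla\Phi_\theta(u_j)\cdot\dot u_j+v_j\nabla^2\Phi_\theta(u_j)[\dot u_j,\dot u_j]\Big),
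\end{equation}
where $\Net'_\theta\xi=\sum_j(\dot v_j\sigma_{u_j}+v_j\one_{\{u_j\cdot x>0\}}\dot u_j\cdot x)$.
\end{lemma}

\begin{proof}
By homogeneity, $K(u,u')=\int_{\R^d}\sigma_u\sigma_{u'}\chi\,dx$ for a smooth function $\chi$ with compact support in $\R^d\setminus\{0\}$.
Therefore,
\[
	\nabla_u^2K=\frac1{|u|}\int_{u^\perp}\sigma_{u'}\,xx^T\chi,\qquad
	\nabla_u\nabla_{u'}K=\int_{\{u\cdot x>0,\;u'\cdot x>0\}}xx^T\chi\,dx.
\]
The first expression is locally Lipschitz because its integrand is Lipschitz, and it vanishes for $u'=u$.
The second is locally Lipschitz because turning a half-space by an angle $t$ changes its intersection with the support of $\chi$ by a set of volume $O(t)$.
For the smoothness claims, make a linear change of variables, depending smoothly on the parameters, that turns $u\cdot x$ into a coordinate, and also $u'\cdot x$ if $u'$ is independent of $u$.
Finally, differentiate $\Loss=\sum_{i,j}v_iv_jK(u_i,u_j)-2\sum_jv_j\Phi_f(u_j)+\norm f^2$ twice.
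\end{proof}

\begin{proposition}\label{prop_cone}
Assume $f>0$.
Then, the origin is a critical point and a strict saddle point of $\Loss$.
For every compact subset $A$ of the cone $\{\theta\colon|u_j|<-v_j\text{ for all }j\}$, there is $\gamma_A>0$ such that, for almost all $\gamma<\gamma_A$, gradient descent converges to the origin from almost every point of $A$.
\end{proposition}

\begin{proof}
The first claim follows from $\Loss(\theta)-\Loss(0)=O(|\theta|^2)$ and \eqref{eq_zero}.
Choose $\rho\in(0,1)$ and $R>0$ such that $A$ lies in the set $A'$ defined by $0<-v_j\le R$ and $|u_j|\le-\rho v_j$ for all $j$.
Each pair $(u,-v)$ obeys \eqref{eq_neuron} with $g_k=-g_{h_{\theta_k}}$.
On $A'$, the realization is nonpositive and bounded, so $u\cdot g_k(u)\ge\kappa|u|$ and $|g_k|\le C$.
For small $\gamma$, it follows that $|v_k|$ does not increase and $v_k$ keeps its sign.
By \eqref{eq_ratio}, the ratio $|u_k|/|v_k|$ does not increase if it lies in $[\rho/2,\rho]$. If it is smaller than $\rho/2$, it stays below $\rho$.
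Thus, $A'$ is invariant.

By Lemma \ref{lem_stepsize}, we may assume that the trajectory stays in $U$.
Suppose $v_k$ has a nonzero limit for some neuron.
Then, $\gamma\kappa\sum_k|u_k|\le|v_0|$, so $u_k\to0$.
This contradicts $|u_{k+1}-u_k|\ge\gamma\kappa|v_k|$.
Hence, $v_k\to0$, and so $u_k\to0$.
\end{proof}

By the conservation of $|u_j|^2-v_j^2$, no trajectory of the gradient flow reaches the origin from this cone.


\section{Gradient descent for shallow ReLU networks with scalar input}\label{sec_scalar}

We now consider the networks of Theorem \ref{thm_negative}, at first for any $\alpha<\beta$.
Write $u_j=(w_j,b_j)$ and $\bar x=(x,1)$.
For $h\in C([\alpha,\beta],\R)$, let
\[
	g_h(u)=\int_\alpha^\beta\one_{\{u\cdot\bar x>0\}}h(x)\,\bar x\,dx,\qquad\Phi_h(u)=u\cdot g_h(u).
\]
With $h_k=2(\Net_{\theta_k}-f)$, every neuron obeys \eqref{eq_neuron} with $g_k=g_{h_k}$, and $c_{k+1}=c_k-\gamma\int h_k$.
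Formula \eqref{eq_zero} remains valid with $\sigma_u(x)=\max\{u\cdot\bar x,0\}$.

\subsection{Existence of traps}

If $u=(w,b)$ has its breakpoint $t=-b/w$ in $(\alpha,\beta)$, then $g_h$ is continuously differentiable near $u$ with $g_h'(u)=h(t)\bar t\,\bar t^{\,T}/|w|$.
Let $Z\subseteq\R^2$ be the closed set of all other $u$.
A function $h$ is orthogonal to the affine functions if and only if $h=\psi''$, where $\psi$ and $\psi'$ vanish at $\alpha$ and $\beta$.
In this case, $g_h=0$ on $Z$, and integration by parts gives
\begin{equation}\label{eq_psi}
	g_h(u)=\operatorname{sign}(w)\big(\psi(t)-t\psi'(t),\,-\psi'(t)\big),\qquad\Phi_h(u)=|w|\psi(t)\qquad(u\notin Z).
\end{equation}

\begin{lemma}\label{lem_exist}
Let $t_0,t_1,t_2\in(\alpha,\beta)$ be distinct with $1+t_0t_1>0$, and let $y_i=(1,-t_i)/|\bar t_i|$.
There is a polynomial $q$, positive on $[\alpha,\beta]$, such that $\psi(t)=(t-\alpha)^2(\beta-t)^2q(t)$ and $h=\psi''$ have the following properties.
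Both $(y_1,y_2)$ and $(-y_1,-y_2)$ are traps for $g_h$, and $g_h(y_0)=y_1$.
\end{lemma}

\begin{proof}
We require
\[
	g_h(y_0)=y_1,\qquad g_h(y_1)=y_1-y_2,\qquad g_h(y_2)=y_2-y_1,\qquad \psi''(t_i)=|\bar t_i|^{-3}\quad(i=1,2).
\]
By \eqref{eq_psi}, these conditions prescribe derivatives of $\psi$ of order at most two at three points.
The prescribed values $\psi(t_i)=|\bar t_i|\,y_i\cdot g_h(y_i)$ are positive because $y_0\cdot y_1>0$ and $y_1\cdot y_2<1$.
So the conditions can be met by a smooth positive $q$.
Approximating in $C^2$ and correcting by a small Hermite interpolation polynomial, we can take $q$ to be a polynomial.
Then, $T$ exchanges $y_1$ and $y_2$, and $T'(y_i)=I-\bar t_i\bar t_i^{\,T}/|\bar t_i|^2=y_iy_i^T$.
Thus, $|T'(y_2)T'(y_1)|=|y_1\cdot y_2|<1$.
Since $g_h$ is odd, $(-y_1,-y_2)$ is a trap as well.
\end{proof}

\begin{proposition}\label{prop_dense}
There is an open set $\mathcal F_0\subseteq C([\alpha,\beta],\R)$, dense in $L^2$, with the following property.
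For every $f\in\mathcal F_0$ with mean value $\bar f$, every sufficiently small $\gamma>0$, and every $N\in\N$, the network $(0,0,0,\bar f)$ is a critical point and a strict saddle point, and gradient descent converges to it from a nonempty open set.
\end{proposition}

\begin{proof}
Put $h^f=2(\bar f-f)$.
Let $\mathcal F_0$ consist of all $f$ such that $\norm{g_{h^f}-g}_\infty<\eps/2$ for some field $g$ with a trap $(y_1,y_2)$. Here, $\eps$ is the associated constant from Lemma \ref{lem_trap}, taken so small that $\Phi_{h^f}(y_1)>0$.
This set is open.

To prove density, apply Lemma \ref{lem_exist} with $t_i\in(\beta-\delta,\beta)$ and $\delta$ small.
For every $\lambda>0$, the pair $(\lambda y_1,\lambda y_2)$ is a trap for $g_{\lambda h}$.
Near these points, $g_{\lambda h}$ only depends on the values of $\lambda h$ on $[\beta-\delta,\beta]$.
Choosing first $\delta$ and then $\lambda$ small, we can approximate any function of mean zero in $L^2$ by a continuous function of mean zero that has these values.

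Now let $f\in\mathcal F_0$.
Start with $|c-\bar f|<\gamma$, $0<v_j<N^{-1/2}$, and $|u_j/(\gamma v_j)-y_1|<\eps$ for all $j$.
As long as Lemma \ref{lem_trap} applies, the hidden layer contributes $O(\gamma(1-a\gamma^2)^k)$ to $\Net_{\theta_k}$, and
\[
	c_{k+1}-\bar f=\big(1-2\gamma(\beta-\alpha)\big)(c_k-\bar f)+O\big(\gamma^2(1-a\gamma^2)^k\big).
\]
Hence, $\norm{h_k-h^f}_\infty=O(\gamma)$.
For small $\gamma$, induction shows that the lemma applies forever, and $\theta_k\to\theta^*=(0,0,0,\bar f)$.
The remaining claims follow from $\Loss(\theta)-\Loss(\theta^*)=O(|\theta-\theta^*|^2)$ and \eqref{eq_zero}.
\end{proof}

\subsection{Neurons with small inner parameters}

From now on, let $0<\alpha<\beta$, and fix $t_i,y_i,\psi,h$ as in Lemma \ref{lem_exist}.
Until the last paragraph of this section, constants depend only on these data.
Since $h(\alpha),h(\beta)>0$, we can fix an interval $[\alpha',\beta']\subseteq(\alpha,\beta)$ outside of which $h\ge\kappa$.
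We call a continuous function $\tilde h$ \emph{admissible} if it is orthogonal to the affine functions and $\norm{\tilde h-h}_\infty\le\eps_0$.
Here, $\eps_0>0$ is so small that every admissible function is positive outside $[\alpha',\beta']$ and satisfies
\begin{equation}\label{eq_admissible}
	\Phi_{\tilde h}\ge\tfrac12\Phi_h\ge0,\qquad |u|\,|g_{\tilde h}(u)|^2\le C\,\Phi_{\tilde h}(u).
\end{equation}
This is possible by \eqref{eq_psi}. Indeed, if the breakpoint $t$ of $u\notin Z$ has distance $r$ from $\{\alpha,\beta\}$, then $\psi(t)\ge\kappa r^2$, $|\tilde\psi(t)-\psi(t)|\le\eps_0r^2$, $|g_{\tilde h}(u)|\le Cr$, and $|u|\le C|w|$.

In a wide network, many neurons oscillate without necessarily entering the trap.
The next lemma controls all of them, uniformly in the stepsize.
It splits $u_k$ into a part of bounded variation and a part that is integrable in time.

\begin{lemma}\label{lem_single}
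There are $\delta_0>0$ and a Lipschitz map $R\colon\R^2\to\R^2$ with $|R(u)|\le|u|$ such that the following holds for $\gamma\le\delta\le\delta_0$.
For $k<n$, let $h_k=\tilde h_k+\ell_k$ with $\tilde h_k$ admissible and $\gamma\sum_{k<n}\norm{\ell_k}_\infty\le\delta$.
Let $(u_k,v_k)$ solve \eqref{eq_neuron} with $g_k=g_{h_k}$, $v_0>0$, and $|u_0|\le\delta v_0$.
Then, $0<v_k\le2v_0$ and $|u_k|\le C\delta v_k$ for all $k\le n$, and
\[
	\sum_{k<n}\Big(|v_{k+1}-v_k|+\gamma\Phi_h(u_k)+\gamma|u_k-R(u_k)|+|R(u_{k+1})-R(u_k)|\Big)\le Cv_0.
\]
\end{lemma}

\begin{proof}
Let $z_k=u_k/v_k$, and suppose $v_k>0$ and $|z_k|\le1/2$. Then, $v_{k+1}>0$.
If $\ell_k=0$, then \eqref{eq_ratio} and \eqref{eq_admissible} show that $|z_{k+1}|\le|z_k|$ unless $|z_k|=O(\gamma)$, in which case $|z_{k+1}|=O(\gamma)$.
The term $\ell_k$ changes $z_{k+1}$ by $O(\gamma\norm{\ell_k}_\infty)$.
Hence,
\[
	|z_{k+1}|\le\max\{|z_k|,C\gamma\}+C\gamma\norm{\ell_k}_\infty,
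\]
and $|z_k|\le C\delta$ follows by induction.
Next,
\[
	v_{k+1}=v_k-\gamma\Phi_{\tilde h_k}(u_k)+O(\gamma\norm{\ell_k}_\infty v_k).
\]
Together with \eqref{eq_admissible}, this gives $v_k\le e^{C\delta}v_0\le2v_0$. Summing over $k$ then bounds the first two terms in the claim.

Define the Lipschitz function $D(u)=\min_{x\in[\alpha',\beta']}|u\cdot\bar x|$.
It is positive on $Z\setminus\{0\}$, so there is $M$ with $MD(u)\ge2|u|$ on $Z$.
Let $R(u)=\min\{1,MD(u)/|u|\}\,u$ and $R(0)=0$.
This map is positively homogeneous and Lipschitz on the unit circle, hence Lipschitz.
The compact set of unit vectors with $MD(u)\le1$ is disjoint from $Z=\{\Phi_h=0\}$.
Therefore, $|u-R(u)|\le C\Phi_h(u)$, which bounds the third term.

For the last term, write $u_{k+1}=u_k+\zeta_k+e_k$, where $\zeta_k=-\gamma v_kg_{\tilde h_k}(u_k)$ and $\sum_k|e_k|\le Cv_0$.
Suppose $u_k\cdot\bar x>0$ on $[\alpha',\beta']$. Since $\tilde h_k$ is orthogonal to the affine functions,
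\[
	\zeta_k=\gamma v_k\int_\alpha^\beta\one_{\{u_k\cdot\bar x\le0\}}\tilde h_k(x)\,\bar x\,dx.
\]
Both entries of $\zeta_k$ are nonnegative, because $\alpha>0$ and $\tilde h_k>0$ outside $[\alpha',\beta']$.
Likewise, if $u_k\cdot\bar x<0$ on $[\alpha',\beta']$, then both entries of $\zeta_k$ are nonpositive.
Thus, $D(u_k+\zeta_k)\ge D(u_k)+\kappa|\zeta_k|$ whenever $D(u_k)>0$.

Put $\omega_k=D(u_{k+1})-D(u_k)+C|e_k|$ with $C$ large.
If $D(u_k)>0$, then $\omega_k\ge\kappa|u_{k+1}-u_k|$.
If $D(u_k)=0$, then $R(u_k)=0$ and $|R(u_{k+1})|\le MD(u_{k+1})\le M\omega_k$.
In both cases, $|R(u_{k+1})-R(u_k)|\le C\omega_k$.
Finally, $\sum_{k<n}\omega_k\le D(u_n)+Cv_0\le Cv_0$.
\end{proof}

\subsection{Convergence to saddle points for random initialization}

We now prove Theorem \ref{thm_negative}.
The matrix $G=\int_\alpha^\beta\bar x\bar x^Tdx$ is positive definite with positive entries.
So it has a unit eigenvector $p=(p_1,p_2)$ with positive entries and eigenvalue $\lambda>0$.
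Let $\eps$ be the constant of Lemma \ref{lem_trap} for the trap $(-y_1,-y_2)$.
For $s=p_1+p_2/t_0$, the vector $(s,0)-p$ is a positive multiple of $y_0$.
Hence, we can fix a short open interval $J\subseteq(0,\infty)$ around this number such that $|g_h((s,0)-p)-y_1|\le\eps/2$ for all $s\in J$.

Let $\eta>0$ be small, and put $\tau=\eta^{3/4}$ and $\delta=\eta^{2/3}$, so that $\delta^2\ll\eta\ll\tau\ll\delta$.
We take $\gamma_0=\eta$, and we let $\mathcal F$ be the open ball of radius $\eta^2$ around the polynomial $-\frac12(h+\eta\lambda^{-1}p\cdot\bar x)$.
For $f\in\mathcal F$, we have $-2\int f\bar x\,dx=\eta p+O(\eta^2)$.
We sort the neurons with $w_j>0$ according to their initial values into
\[
	E=\{j\colon0<w_j\le\tau v_j\},\qquad A=\{j\colon w_j>0\}\setminus E.
\]
Let $\Omega$ be the open set of initial values defined by the following conditions.
\begin{enumerate}[($\Omega$1)]\itemsep=0em
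\item $|c|<\eta^2$, and $|b_j|<\eta^2|w_j|$ for all $j$.
\item The sums of $v_jw_j$, $v_j^2$, and $w_j^2$ over $A\cup E$ differ from $0$, $1$, and $1$, respectively, by less than $\eta^2$.
\item $\sum_{j\in E}v_j^2<\tau$.
\item At least $\gamma\eta|J|N/16$ neurons satisfy $v_j>0$ and $w_j/(\gamma\eta v_j)\in J$.
\end{enumerate}
Fix $f\in\mathcal F$, $\gamma\le\eta$, and $\theta_0\in\Omega$.
Neurons with $w_j<0$ are inactive on $[\alpha,\beta]$ and never move.
Write $h_k=\tilde h_k+\ell_k$, where $\ell_k$ is the orthogonal projection of $h_k$ onto the affine functions, and put
\[
	m_k=\int_\alpha^\beta h_k(x)\,\bar x\,dx,\qquad X_k=\gamma\sum_{i<k}m_i,\qquad S_k=\gamma\sum_{i<k}|m_i|.
\]
Note that $\norm{\ell_k}_\infty\le C|m_k|$.

\begin{lemma}\label{lem_bootstrap}
If $\eta$ is small enough, then, for all $k$, we have $S_k\le\delta$, $|m_k|\le C\eta$, and $\norm{\tilde h_k-h}_\infty\le C\delta^2$. Moreover, every neuron in $A$ satisfies $u_k\cdot\bar x\ge\alpha w_0/2$ on $[\alpha,\beta]$.
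\end{lemma}

\begin{proof}
We use induction on $n$.
The hypothesis is that $S_n\le\delta$ and that, for all $k<n$, the function $\tilde h_k$ is admissible and the neurons in $A$ satisfy $u_k\cdot\bar x>0$ on $[\alpha,\beta]$.
It is trivial for $n=0$.
We derive the asserted bounds at time $n$, with constants independent of $n$, and then show $S_{n+1}\le\delta$.

\emph{Step 1: Individual neurons.}
Lemma \ref{lem_single}, with a constant multiple of $\delta$, applies to every neuron in $E$.
By ($\Omega$3), these neurons contribute $O(\delta\tau)=O(\delta^2)$ to $\Net_{\theta_k}$ for $k\le n$.
Their contribution to $m_k$ is
\[
	P_k=\sum_{j\in E}v_{j,k}\Lambda(u_{j,k})=O(\delta^2),\qquad\text{where }\Lambda(u)=2\int_\alpha^\beta\max\{u\cdot\bar x,0\}\,\bar x\,dx.
\]
A neuron in $A$ satisfies $u_{k+1}=u_k-\gamma v_km_k$ and $v_{k+1}=v_k-\gamma u_k\cdot m_k$ for $k<n$.
Hence, for $k\le n$,
\begin{equation}\label{eq_bulk}
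	v_k=v_0+O\big(S_k(w_0+|v_0|)\big),\qquad u_k=u_0-v_0X_k+O\big(S_k^2(w_0+|v_0|)\big).
\end{equation}

\emph{Step 2: The affine part of the residual.}
Let $a_k=(0,c_k)+\sum_{j\in A}v_{j,k}u_{j,k}$ and $q_k=2Ga_k-2\int f\bar x\,dx$.
Then, $q_0=\eta p+O(\delta^2)$.
For $k<n$, we have $m_k=q_k+P_k$ and $a_{k+1}=a_k-\gamma M_km_k$, where
\[
	M_k=\begin{pmatrix}0&0\\0&1\end{pmatrix}+\sum_{j\in A}\Big(v_{j,k}^2I+u_{j,k}u_{j,k}^T-\gamma v_{j,k}(u_{j,k}\cdot m_k)I\Big)=2I+O(\delta)
\]
by ($\Omega$1)--($\Omega$3) and \eqref{eq_bulk}.
Thus,
\begin{equation}\label{eq_q}
	q_{k+1}=q_k-4\gamma Gm_k+O(\gamma\delta|m_k|)=(I-4\gamma G)q_k-4\gamma GP_k+O(\gamma\delta|m_k|).
\end{equation}
Since $|I-4\gamma G|\le1-\kappa\gamma$ and $S_n\le\delta$, it follows that
\begin{equation}\label{eq_qsol}
	q_k=\eta(1-4\gamma\lambda)^kp+O(\delta^2)\qquad(k\le n).
\end{equation}
The same formula holds for $m_k$ if $k<n$.
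With $\nu=\min\{\gamma n,1\}$, we obtain $S_n^2\le C\delta^2\nu$ and
\begin{equation}\label{eq_X}
	X_n=\frac{1-(1-4\gamma\lambda)^n}{4\lambda}\,\eta p+O(\delta^2\nu).
\end{equation}
Indeed, for $\gamma n\le1$ we sum the formula for $m_k$. For $\gamma n>1$, we sum the first equality in \eqref{eq_q} to get $4GX_n=q_0-q_n+O(\delta^2)$.

\emph{Step 3: The neurons in $A$ remain affine.}
By \eqref{eq_X}, $X_n\cdot\bar x\ge\kappa\eta\nu$ on $[\alpha,\beta]$.
So, if $v_0\le0$, the term $-v_0X_n\cdot\bar x$ from \eqref{eq_bulk} is nonnegative and dominates the error $O(S_n^2|v_0|)$.
If $v_0>0$, then $v_0<w_0/\tau$, and $|u_n-u_0|\le C\eta w_0/\tau=C\eta^{1/4}w_0$.
In both cases, $u_n\cdot\bar x\ge\alpha w_0/2$.
Consequently, $m_n=q_n+P_n=O(\eta)$.
Only $f$ and the neurons in $E$ contribute to $\tilde h_n$, so $\norm{\tilde h_n-h}_\infty\le C\delta^2\le\eps_0$.

\emph{Step 4: Summability.}
Let $P_k'=\sum_{j\in E}v_{j,k}\Lambda(R(u_{j,k}))=O(\delta^2)$.
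Since $\Lambda$ is Lipschitz, Lemma \ref{lem_single} and ($\Omega$3) give
\[
	\sum_{k<n}|P'_{k+1}-P'_k|+\gamma\sum_{k\le n}|P_k-P_k'|\le C\tau.
\]
By \eqref{eq_q}, the vectors $r_k=q_k+P_k'=m_k-(P_k-P_k')$ satisfy
\[
	r_{k+1}=(I-4\gamma G)r_k-4\gamma G(P_k-P'_k)+(P'_{k+1}-P_k')+O(\gamma\delta|m_k|)\qquad(k<n).
\]
Therefore, $\gamma\sum_{k\le n}|r_k|\le C(|r_0|+\tau+\delta^2)\le C\tau$, and $S_{n+1}\le C\tau\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_negative}]
Since $\sum_k|m_k|<\infty$, the output bias and the neurons in $A$ converge, and the limits of the latter are not degenerate.
By Lemma \ref{lem_single}, each neuron in $E$ converges to some $(u^*,v^*)$ with $\Phi_h(u^*)=0$ and $v^*\ge0$.
So $\theta_k$ converges to a network $\theta^*$ with $u_j^*\in Z$ for all $j$.
Since $m_k\to0$, the function $h_*=2(\Net_{\theta^*}-f)$ is admissible.
Hence,
\[
	\Loss(\theta)-\Loss(\theta^*)=\sum_jv_j\Phi_{h_*}(u_j)+\norm{\Net_\theta-\Net_{\theta^*}}^2.
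\]
The function $\Phi_{h_*}$ is nonnegative and vanishes together with its gradient on $Z\setminus\{0\}$. Moreover, $u_j^*=0$ implies $v_j^*\ge0$.
Thus, all one-sided directional derivatives at $\theta^*$ are nonnegative.

Next, consider a neuron as in ($\Omega$4). Put $z_k=u_k/(\gamma v_k)$ and $s=w_0/(\gamma\eta v_0)\in J$.
We have $g_{h_0}(z_0)=m_0=\eta p+O(\delta^2)$, and $\norm{h_k-h}_\infty=O(\eta)$ for all $k$.
So the recursion \eqref{eq_rescaled} gives $v_1,v_2>0$ and
\[
	z_1=\eta\big((s,0)-p+O(\eta^{1/3})\big),\qquad z_2=-g_h(z_1)+O(\eta).
\]
For small $\eta$, the choice of $J$ yields $|z_2+y_1|\le\eps$.
By Lemma \ref{lem_trap}, the neuron converges to $(0,0)$.
Since $\Phi_{h_*}(y_1)\ge\Phi_h(y_1)/2>0$, formula \eqref{eq_zero} with $(u,v)=(y_1,\pm1)/\sqrt2$ completes the proof of (i).

Now fix $\eta$, and allow the constants to depend on it.
Under the distribution in (ii), condition ($\Omega$1) holds almost surely.
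The sums in ($\Omega$2) have means $0$, $N/(N+1)$, and $N/(N+1)$, and their summands are independent and bounded by $6/(N+1)$.
Each neuron lies in $E$ with probability $\tau/8$, and ($\Omega$3) holds if $\#E\le\tau N/6$.
By Hoeffding's inequality, ($\Omega$2) or ($\Omega$3) fails with probability at most $Ce^{-\kappa N}$.
Finally, each neuron meets the requirement in ($\Omega$4) with probability $\gamma\eta|J|/8$.
By Chernoff's inequality, ($\Omega$4) fails with probability at most $e^{-\gamma\eta|J|N/64}$.
This proves (ii).
\end{proof}


\section{Gradient descent for shallow ReLU networks without biases}\label{sec_biasfree}

We return to the setting of Section \ref{sec_application}.
For $\theta\in U$, put $e_i=u_i/|u_i|$ and $c_i=v_i|u_i|$, so that $\Net_\theta=\sum_ic_i\sigma_{e_i}$.
For $h\in L^2(\mu)$, let $m(h)=\int h(x)\,x\,d\mu$. We will use that
\begin{equation}\label{eq_antipodal}
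	\sigma_e(x)-\sigma_{-e}(x)=e\cdot x,\qquad\nabla\Phi_h(e)+\nabla\Phi_h(-e)=m(h).
\end{equation}

\subsection{Critical points for generic target functions}

\begin{proposition}\label{prop_generic}
For almost every polynomial $p$ of degree at most $4N+2$, the target function $f=f_0+p/\varrho$ has the following property.
There is a countable set $\mathcal D\subseteq\Sph$ such that every critical point $\theta\in U$ with positive semidefinite Hessian satisfies the following.
\begin{enumerate}[\rm (i)]\itemsep=0em
\item For all $i$, we have $e_i\in\mathcal D$ and $\nabla\Phi_\theta(e_i)=0$, and $B_i=\nabla^2\Phi_\theta(e_i)$ is invertible on $e_i^\perp$.
\item Every $\sigma_{e_i}$ is a linear combination of those $\sigma_{e_l}$ that belong to non-flat neurons.
\item The kernel of $\nabla^2\Loss(\theta)$ consists of all $\xi$ such that $\Net_\theta'\xi=0$ and $\dot u_l\in\R u_l$ for all non-flat $l$.
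\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Reduced networks.}
For $0\le n\le N$, consider the functions
\[
	\nu=\sum_{j=1}^nC_j\sigma_{E_j}+b\cdot x,
\]
where $C_j\ne0$ and the $E_j\in\Sph$ lie on distinct lines.
Write $\Phi=\Phi_{2(\nu-f)}$.
In model I, we fix $b=0$ and let $\Gamma=(\nabla\Phi(E_j))_j\in\R^{dn}$.
In model II, the vector $b\in\R^d$ is free, and we append the component $m(\nu-f)$ to $\Gamma$.
In both models, $\Gamma$ has as many components as $\nu$ has parameters.
By Lemma \ref{lem_regular}, the quantities $\Gamma$ and $\nabla^2\Phi(E_j)$, as well as $\nabla\Phi(e)$ for $e\in\Sph\setminus\{\pm E_j\}$, depend smoothly on all variables.

The polynomial $p$ contributes $-2\int_\Sph p\,\sigma_u$ to $\Phi(u)$, where the integral is taken with respect to surface measure.
On even functions, this is a multiple of the cosine transform, which multiplies each space of spherical harmonics of even degree by a nonzero number \cite[Section 3.4]{Groemer}.
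Thus, by varying the even part of $p$, we can add to $\Phi|_\Sph$ any even polynomial of degree at most $4N+2$ without changing $m(\nu-f)$.
Such polynomials realize arbitrary $2$-jets at up to $N+1$ points $E_j$ on distinct lines: multiply quadratic forms by $\prod_{l\ne j}(1-(E_l\cdot x)^2)^2$.
By varying the linear part of $p$, we can change $m(\nu-f)$ arbitrarily.

The transversality theorem \cite[Section 2.3]{GP} states that if a smooth system of equations depends submersively on a parameter, then zero is a regular value for almost every parameter.
In particular, there is then no solution if there are more equations than unknowns.
Hence, for almost every $p$, every zero of $\Gamma$ has the following properties.
\begin{enumerate}[\rm (a)]\itemsep=0em
\item The derivative of $\Gamma$ is invertible.
\item Each $\nabla^2\Phi(E_j)$ is invertible on $E_j^\perp$. A unit null vector would add $d-2$ unknowns and $d-1$ equations.
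\item $\nabla\Phi$ has no zero in $\Sph\setminus\{\pm E_j\}$. Such a zero would add $d-1$ unknowns and $d$ equations.
\item In model II, for every index set $J$, the vector $b+\sum_{j\in J}C_jE_j$ is not a linear combination of fewer than $d$ of the $E_j$. Otherwise, $b$ could be replaced by fewer than $d$ unknowns.
\end{enumerate}
By (a), there are only countably many zeros. Let $\mathcal D$ consist of all their directions $\pm E_j$.

\emph{Step 2: Proof of (i) and (ii).}
For a non-flat neuron, $\nabla\Phi_\theta(e_i)=0$ because $\theta$ is critical.
For a flat neuron, the $(u_i,u_i)$-block of \eqref{eq_hessian} vanishes. By semidefiniteness, so does the $(u_i,v_i)$-block, which is $\nabla\Phi_\theta(e_i)$.

Group the neurons according to the lines $\R e_i$.
For each line on which the total weight $C_j=\sum c_i$ is nonzero, let $E_j$ be one of the $e_i$ on it.
If $m(h_\theta)\ne0$, then \eqref{eq_antipodal} shows that no two $e_i$ are antipodal, and $\Net_\theta$ is a zero of $\Gamma$ in model I.
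If $m(h_\theta)=0$, then $\Net_\theta$ is a zero of $\Gamma$ in model II.
In both cases, (c) shows that every $e_i$ is one of the $\pm E_j$.
Now (i) follows from (b), since $\nabla^2\Phi_\theta$ is even by \eqref{eq_antipodal}.

Each line $\R E_j$ carries a non-flat neuron. In model I, this proves (ii).
In model II, we have $b=-\sum_jC_j^-E_j$, where $C_j^-$ is the total weight of the neurons with $e_i=-E_j$.
Unless both $E_j$ and $-E_j$ carry non-flat neurons, $C_j^-$ equals $0$ or $C_j$.
By (d), those $E_j$ for which both orientations carry non-flat neurons must span $\R^d$.
By \eqref{eq_antipodal}, the span of the non-flat $\sigma_{e_l}$ then contains all linear functions, and (ii) follows.

\emph{Step 3: Proof of (iii).}
The form \eqref{eq_hessian} vanishes on the vectors described in (iii), so they lie in the kernel.
Conversely, let $\xi$ lie in the kernel.
Put $\Psi=\Phi_{2\Net_\theta'\xi}$, and let $\dot c_i,\dot e_i$ be the derivatives of $c_i,e_i$ in direction $\xi$.
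Polarizing \eqref{eq_hessian} and testing with variations of $u_l$, we find
\begin{equation}\label{eq_kernel}
	\nabla\Psi(e_l)+B_l\dot e_l=0\qquad\text{for all non-flat }l.
\end{equation}
Taking the inner product with $e_l$ shows that $\Net'_\theta\xi$ is orthogonal to $\sigma_{e_l}$.
In model II, it follows from Step 2 that $m(\Net_\theta'\xi)=0$, so $\nabla\Psi$ is odd.
In both models, \eqref{eq_kernel} and (i) now yield vectors $\dot E_j\in E_j^\perp$ such that $\dot e_l=\pm\dot E_j$ whenever $l$ is non-flat and $e_l=\pm E_j$.
Therefore,
\[
	\Net_\theta'\xi=\sum_i\big(\dot c_i\sigma_{e_i}+c_i\one_{\{e_i\cdot x>0\}}\dot e_i\cdot x\big)
	=\sum_j\big(\dot C_j\sigma_{E_j}+C_j\one_{\{E_j\cdot x>0\}}\dot E_j\cdot x\big)+\dot b\cdot x
\]
for some $\dot C_j$ and $\dot b$, with $\dot b=0$ in model I.
This is the derivative of $\nu$ in direction $(\dot C,\dot E,\dot b)$.
By \eqref{eq_kernel}, and by $m(\Net_\theta'\xi)=0$ in model II, the derivative of $\Gamma$ in this direction vanishes.
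By (a), the direction is zero.
So $\Net'_\theta\xi=0$, and $\dot e_l=0$ for all non-flat $l$.
\end{proof}

A critical point as in Proposition \ref{prop_generic} that has a flat neuron is a nonstrict saddle point.
Indeed, moving $u_i$ does not change the loss, and by (i) there are nearby $u_i$ with $\partial\Loss/\partial v_i=\Phi_\theta(u_i)\ne0$.
By \eqref{eq_hessian}, such a point arises whenever the neuron $(u_1,0)$ is appended to a local minimum of width $N-1$ without degenerate neurons.

\subsection{A gradient inequality}

For the rest of this section, fix $f$ as in Proposition \ref{prop_generic}.
Let $\theta^*\in U$ be a critical point with positive semidefinite Hessian.
We mark quantities at $\theta^*$ with a star. The matrices $B_i$ and the word ``flat'' refer to $\theta^*$.
For $\theta$ near $\theta^*$, let
\[
	W=\norm{\Net_\theta-\Net^*}+\sum_i|c_i|\,|e_i-e_i^*|.
\]
Note that $|\nabla\Phi_\theta-\nabla\Phi^*|\le CW$, and that $|e_l-e_l^*|\le CW$ for non-flat $l$.
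Since $\Phi^*(e_i^*)=0$ for all $i$,
\begin{equation}\label{eq_excess}
	\Loss(\theta)-\Loss^*=\norm{\Net_\theta-\Net^*}^2+\sum_ic_i\Phi^*(e_i).
\end{equation}

\begin{lemma}\label{lem_loj}
Near $\theta^*$, we have $W\le C|\nabla\Loss|$ and $|\Loss-\Loss^*|\le C|\nabla\Loss|^{3/2}$.
If $\theta^*$ has no flat neuron, then it is a local minimum and $\Loss-\Loss^*\le C|\nabla\Loss|^2$ near $\theta^*$.
\end{lemma}

\begin{proof}
In this proof, the index $l$ runs over the non-flat neurons.
Let $\tilde\Loss$ be the loss of these neurons alone, as a function of $(c_l,e_l)_l$.
The set
\[
	\Sigma=\Big\{(c_l,e_l^*)_l\colon\sum_lc_l\sigma_{e_l^*}=\Net^*\Big\}
\]
consists of critical points of $\tilde\Loss$.
By Proposition \ref{prop_generic}.(iii), the Hessian of $\tilde\Loss$ at $(c_l^*,e_l^*)_l$ is positive definite transversally to $\Sigma$.
So, near this point,
\begin{equation}\label{eq_bott}
	\tilde\Loss\ge\Loss^*,\qquad\operatorname{dist}(\cdot,\Sigma)\le C|\nabla\tilde\Loss|.
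\end{equation}
For flat $i$, write $\sigma_{e_i^*}=\sum_la_{il}\sigma_{e_l^*}$, and define
\[
	\tilde c_l=c_l+\sum_{i\text{ flat}}a_{il}c_i,\qquad\tilde\Net=\sum_l\tilde c_l\sigma_{e_l},\qquad\omega=\sum_{i\text{ flat}}|c_i|\,|e_i-e_i^*|.
\]
As $\theta\to\theta^*$, the flat weights $c_i$ tend to zero, so $\norm{\Net_\theta-\tilde\Net}\le C\omega+o(W)$.
The gradient of $\tilde\Loss$ at $(\tilde c_l,e_l)_l$ is bounded by $C|\nabla\Loss(\theta)|+C\norm{\Net_\theta-\tilde\Net}$.
By \eqref{eq_bott}, the same bound holds for $\norm{\tilde\Net-\Net^*}+\sum_l|e_l-e_l^*|$.
Hence,
\[
	W\le C|\nabla\Loss|+C\omega+o(W).
\]
For flat $i$, the invertibility of $B_i$ gives $|e_i-e_i^*|\le C|\nabla\Phi^*(e_i)|\le C|\nabla\Phi_\theta(e_i)|+CW$.
We multiply by $|c_i|$ and use $\nabla_{u_i}\Loss=v_i\nabla\Phi_\theta(e_i)$ to get $\omega\le C|\nabla\Loss|+o(W)$.
Thus, $W\le C|\nabla\Loss|$.

Next, for every $i$, we have the two bounds
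\[
	|\Phi^*(e_i)|\le C|e_i-e_i^*|^2,\qquad|\Phi^*(e_i)|\le|\Phi_\theta(e_i)|+CW\le C|\nabla\Loss|.
\]
Their geometric mean gives $|c_i\Phi^*(e_i)|\le CW|\nabla\Loss|^{1/2}$.
For non-flat neurons, the first bound gives $|c_l\Phi^*(e_l)|\le CW^2$.
The remaining claims follow from \eqref{eq_excess} and \eqref{eq_bott}.
\end{proof}

\subsection{Trajectories that converge to nonstrict saddle points}\label{sec_asymptotics}

Let $\delta_i$ be the orthogonal projection of $e_i$ onto $(e_i^*)^\perp$, and define the smooth map $\pi(\theta)=(c_i,\delta_i)_{i\text{ flat}}$ on $U$. It vanishes at $\theta^*$.

\begin{lemma}\label{lem_asymptotics}
Assume that $\theta^*$ has a flat neuron and that all eigenvalues of $\nabla^2\Loss(\theta^*)$ lie in $[0,2/\gamma)$.
Then, every trajectory of gradient descent that converges to $\theta^*$ satisfies (a) or (b) in Theorem \ref{thm_avoid}.
\end{lemma}

\begin{proof}
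\emph{Step 1: Rates.}
Let $L_k=\Loss(\theta_k)-\Loss^*$.
By the assumption on the eigenvalues, we have for large $k$ that
\begin{equation}\label{eq_descent}
	0\le L_{k+1}\le L_k-\kappa|\nabla\Loss(\theta_k)|^2.
\end{equation}
Lemma \ref{lem_loj} gives $L_{k+1}\le L_k-\kappa L_k^{4/3}$, so $L_k=O(k^{-3})$.
By \eqref{eq_descent} and the Cauchy--Schwarz inequality, $\sum_{k\le i<2k}|\nabla\Loss(\theta_i)|\le C\sqrt{kL_k}=O(1/k)$.
Summing over dyadic blocks, we obtain
\begin{equation}\label{eq_rates}
	|\theta_k-\theta^*|=O(1/k),\qquad W(\theta_k)\le C|\nabla\Loss(\theta_k)|=O(k^{-3/2}).
\end{equation}

\emph{Step 2: Reduction to a cubic polynomial.}
Below, unmarked quantities are evaluated at $\theta_k$, and a plus marks their values at $\theta_{k+1}$.
By \eqref{eq_neuron} and \eqref{eq_rates},
\[
	c_i^+=c_i-\gamma(|u_i|^2+v_i^2)\Phi_\theta(e_i)+O(k^{-3}),\qquad
	e_i^+=e_i-\frac{\gamma c_i}{|u_i|^2}(I-e_ie_i^T)\nabla\Phi_\theta(e_i)+O(k^{-3}).
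\]
Taylor expansion of $\Phi^*$ and the bound $|\nabla\Phi_\theta-\nabla\Phi^*|\le CW$ give
\begin{equation}\label{eq_taylor}
	\Phi_\theta(e_i)=\Phi_\theta(e_i^*)+\tfrac12B_i[\delta_i,\delta_i]+O(k^{-5/2}),\qquad\nabla\Phi_\theta(e_i)=B_i\delta_i+O(k^{-3/2}).
\end{equation}
Recall that $c_i=O(1/k)$ for flat $i$ and $\delta_i=O(k^{-3/2})$ for non-flat $i$.
With $D_i=|u_i^*|^2+(v_i^*)^2$, it follows that
\begin{equation}\label{eq_reduced}
\begin{aligned}
	c_i^+&=c_i-\gamma D_i\big(\Phi_\theta(e_i^*)+\tfrac12\one_{\{i\text{ flat}\}}B_i[\delta_i,\delta_i]\big)+O(k^{-5/2})&&\text{for all }i,\\
	\delta_i^+&=\delta_i-\gamma|u_i^*|^{-2}c_iB_i\delta_i+O(k^{-5/2})&&\text{for flat }i.
\end{aligned}
\end{equation}
Let $\mathcal R=\{a\in\R^N\colon\sum_ia_i\sigma_{e_i^*}=0\}$.
Equip $\R^N$ with the inner product $\sum_ia_ia_i'/D_i$, and let $a$ be the orthogonal projection of $c-c^*$ onto $\mathcal R$.
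Since $\norm{\sum_i(c_i-c_i^*)\sigma_{e_i^*}}\le CW$, we have $c-c^*=a+O(k^{-3/2})$.
Moreover, the vector $(D_i\Phi_\theta(e_i^*))_i$ is orthogonal to $\mathcal R$, so it disappears when we project \eqref{eq_reduced}.

On $\mathcal R\times\prod_{i\text{ flat}}(e_i^*)^\perp$, define a Euclidean norm and a cubic polynomial by
\[
	|(a,\delta)|_*^2=\sum_i\frac{a_i^2}{D_i}+\sum_{i\text{ flat}}|u_i^*|^2|\delta_i|^2,\qquad
	P(a,\delta)=\frac12\sum_{i\text{ flat}}a_iB_i[\delta_i,\delta_i].
\]
With the gradient taken in this norm, \eqref{eq_reduced} becomes $(a,\delta)^+=(a,\delta)-\gamma\nabla P(a,\delta)+O(k^{-5/2})$.
Hence, the bounded sequence $z_k=\gamma k\,(a,\delta)(\theta_k)$ satisfies
\begin{equation}\label{eq_z}
	z_{k+1}=z_k+\tfrac1k\big(z_k-\nabla P(z_k)\big)+O(k^{-3/2}).
\end{equation}
Interpolate linearly at the times $s_k=\sum_{1\le i<k}1/i$.
This gives a bounded solution of $z'(s)=-\nabla V(z(s))+O(e^{-s/2})$ with $V=P-\frac12|\cdot|_*^2$.
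A bounded solution of a real analytic gradient system with an exponentially decaying perturbation converges to a critical point \cite{HT}.
So $z_k$ converges to a point $\hat z=(\hat a,\hat\delta)$ with $\nabla P(\hat z)=\hat z$.

\emph{Step 3: The case $\hat z\ne0$.}
We verify (a). By Step 2, $k\pi(\theta_k)$ converges.
Let $\xi$ be a unit vector in $\Ker$, and evaluate \eqref{eq_hessian} at $\theta_k$.
For non-flat $l$, Proposition \ref{prop_generic}.(iii) gives $\dot u_l=\lambda_lu_l^*=\lambda_lu_l+O(1/k)$ for some $\lambda_l\in\R$.
Hence, $\one_{\{u_l\cdot x>0\}}\dot u_l\cdot x=\lambda_l\sigma_{u_l^*}+O(1/k)$.
Since $v_i=O(1/k)$ for flat $i$ and $\Net'_{\theta^*}\xi=0$, we get $\norm{\Net_{\theta_k}'\xi}^2=O(k^{-2})$.
The summands in \eqref{eq_hessian} that belong to non-flat neurons are $O(k^{-3/2})$, by \eqref{eq_rates} and because $\nabla^2\Phi_\theta(u_l)u_l=0$.
For the flat neurons, we use \eqref{eq_taylor}.
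Altogether,
\[
	k\nabla^2\Loss(\theta_k)[\xi,\xi]\to Q(\xi)=\frac1\gamma\sum_{i\text{ flat}}\Big(2\dot v_iB_i[\hat\delta_i,\dot u_i]+\frac{\hat a_i}{|u_i^*|^2}B_i[\dot u_i,\dot u_i]\Big).
\]
If $\pi'(\theta^*)\xi=0$, then $\dot u_i\in\R u_i^*$ for all flat $i$, so $Q(\xi)=0$.
Now take $\dot v_i=-\hat a_i/|u_i^*|$ for all $i$, $\dot u_i=|u_i^*|\hat\delta_i$ for flat $i$, and $\dot u_i=0$ otherwise.
This vector lies in $\Ker$ because $\hat a\in\mathcal R$.
By Euler's identity, $3P(\hat z)=|\hat z|_*^2$, so
\[
	\gamma Q(\xi)=-2P(\hat z)=-\tfrac23|\hat z|_*^2<0.
\]

\emph{Step 4: The case $\hat z=0$.}
We verify (b).
For large $k$, \eqref{eq_z} gives $|z_{k+1}|_*\ge|z_k|_*-Ck^{-3/2}$.
Since $z_k\to0$, summation yields $z_k=O(k^{-1/2})$.
So $c_i$ and $\delta_i$ are $O(k^{-3/2})$ for flat $i$.
By \eqref{eq_excess}, $L_k\le C|\nabla\Loss(\theta_k)|^2+Ck^{-9/2}$.
Then, \eqref{eq_descent} gives $L_{k+1}\le(1-\kappa)L_k+Ck^{-9/2}$, so $L_k=O(k^{-9/2})$.
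Using \eqref{eq_descent} again, we get $|\nabla\Loss(\theta_k)|=O(k^{-9/4})$ and $|\theta_k-\theta^*|=O(k^{-5/4})$.
Finally, turning the vector $u_i$ of a flat neuron is a direction in $\Ker$ on which $\pi'(\theta^*)$ does not vanish.
\end{proof}

\subsection{Convergence to local minima}

\begin{proof}[Proof of Theorem \ref{thm_positive}]
Take $f$ as in Proposition \ref{prop_generic} and $\gamma$ as in Lemma \ref{lem_stepsize}.
Suppose a trajectory converges to a point $\theta^*\in U$, which is then critical, and that the largest eigenvalue of $\nabla^2\Loss(\theta^*)$ is not $2/\gamma$.
Outside a null set of initial values, all eigenvalues lie in $[0,2/\gamma)$.
If $\theta^*$ has a flat neuron, then Lemma \ref{lem_asymptotics} shows that the trajectory meets the null set that Theorem \ref{thm_avoid} associates with $\pi$.
The map $\pi$ is determined by the set of flat neurons and their directions $e_i^*\in\mathcal D$, so only countably many maps occur.
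By Lemma \ref{lem_stepsize}, the initial value lies in a null set.
If $\theta^*$ has no flat neuron, then it is a local minimum by Lemma \ref{lem_loj}.
In this case, the same lemma and \eqref{eq_descent} show that $L_k$, $|\nabla\Loss(\theta_k)|$, and $|\theta_k-\theta^*|$ decay exponentially.
\end{proof}

The gradient flow heuristic in \cite{CJR} suggests that degenerate neurons can be ruled out by initializing with $|u_j|>|v_j|$.
For bounded trajectories, this carries over to gradient descent.
Proposition \ref{prop_cone} shows that the conclusion below can fail under the reverse inequality.

\begin{corollary}
Let $f$ be as in Proposition \ref{prop_generic}.
For every $R>1$, there is $\gamma_R>0$ such that the following holds for almost all $\gamma<\gamma_R$ and almost all initial values with $|u_j|^2-v_j^2\ge1/R$ for all $j$.
If the trajectory satisfies $|\theta_k|\le R$ for all $k$ and converges, then it converges exponentially fast to a local minimum.
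\end{corollary}

\begin{proof}
Let $A\subseteq U$ be the compact set defined by $|\theta|\le R$ and $|u_j|^2\ge1/(2R)$ for all $j$.
For small $\gamma$, we have $\gamma|\nabla^2\Loss|<2$, $\Loss\circ F_\gamma\le\Loss-\frac\gamma2|\nabla\Loss|^2$, and $2\gamma\Loss\le1/(2R)$ on $A$.
If $\theta_k\in A$, then, by \eqref{eq_neuron}, the next step changes $|u_j|^2-v_j^2$ by
\[
	\gamma^2\big(|\nabla_{u_j}\Loss|^2-|\partial_{v_j}\Loss|^2\big)\ge-2\gamma\big(\Loss(\theta_k)-\Loss(\theta_{k+1})\big).
\]
By induction, the trajectory stays in $A$, and Theorem \ref{thm_positive} applies.
\end{proof}


\section{Proof of the avoidance theorem}\label{sec_proof}

In this section, we prove Theorem \ref{thm_avoid}.
We use invariant cones and the Lebesgue density theorem in place of an invariant manifold.

\subsection{Construction of the null set}

For $n\in\N$ and $x\in\R^\dd$, write $x_k=F_\gamma^{k-n}(x)$ for $k\ge n$.
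For $z\in\mathbb Q^m$ and rational $\eps\in(0,1)$, let
\begin{align*}
	Y_{n,z,\eps}&=\{x\colon x_k\in U\text{ and }|k\pi(x_k)-z|\le\eps\text{ for all }k\ge n\},\\
	Y_n&=\{x\colon x_k\in U\text{ and }|\pi(x_k)|\le k^{-9/8}\text{ for all }k\ge n\}.
\end{align*}
These are countably many Borel sets.
Let $\mathcal W$ consist of all points that belong to one of them without being a density point of it.
By the Lebesgue density theorem, $\mathcal W$ is a null set.
Given a trajectory as in the theorem, it suffices to find $n$, a set $Y\ni\theta_n$ from this family, and a nonempty open cone $\mathcal C$ such that $\theta_n+\mathcal C$ does not meet $Y$ near $\theta_n$.

Let $H=\nabla^2\Loss(\theta^*)$.
In case (a), let $E\subseteq\Ker$ be the span of the eigenvectors of $Q$ with negative eigenvalues.
In case (b), let $E\subseteq\Ker$ be a line on which $\pi'(\theta^*)$ does not vanish.
In both cases, $\pi'(\theta^*)$ is injective on $E$.
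We decompose vectors orthogonally as $\Delta=\Delta^u+\Delta^c+\Delta^s$ with $\Delta^u\in E$, $\Delta^c\in\Ker\cap E^\perp$, and $\Delta^s\in\Ker^\perp$.
Since $\pi$ is continuously differentiable, there are $\rho\in(0,1/4)$ and $r,M>0$ such that, whenever $|\theta-\theta^*|\le r$ and $|\Delta|\le r$,
\begin{equation}\label{eq_transversal}
	|\Delta-\Delta^u|\le2\rho|\Delta^u|\quad\Longrightarrow\quad|\Delta|\le M|\pi(\theta+\Delta)-\pi(\theta)|.
\end{equation}
We take $r$ so small that the closed ball of radius $2r$ around $\theta^*$ lies in $U$ and $|I-\gamma\nabla^2\Loss|\le2$ on it.
Put $\Delta_k=x_k-\theta_k$.
If $k$ is large and $|\Delta_k|\le r$, then $|\Delta_{k+1}|\le2|\Delta_k|$ and
\begin{equation}\label{eq_difference}
	\Delta_{k+1}=(I-\gamma H-\gamma A_k)\Delta_k,\qquad A_k=\nabla^2\Loss(\theta_k)-H+O(|\Delta_k|).
\end{equation}

\subsection{Proof of the theorem in case (a)}

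Choose $\lambda>0$ and $\vartheta<1$ such that $\gamma Q\le-\lambda$ on unit vectors of $E$ and $|I-\gamma H|\le\vartheta$ on $\Ker^\perp$.
Let $\eps\in(0,\rho)$ be rational, and choose $z\in\mathbb Q^m$ with $|z-\lim_kk\pi(\theta_k)|<\eps$.
Then, $\theta_n\in Y=Y_{n,z,\eps}$ for all large $n$.
Let
\[
	\mathcal C=\{\Delta\colon|\Delta^c|<\rho|\Delta^u|,\ |\Delta^s|<\eps|\Delta^u|\}.
\]
Suppose $x\in Y$ satisfies $\Delta_n\in\mathcal C$ and $|\Delta_n|\le r$.
We show by induction that $\Delta_k\in\mathcal C$ and $|\Delta_k|\le r$ for all $k\ge n$.

If this holds at time $k$, then \eqref{eq_transversal} and the definition of $Y$ give
\begin{equation}\label{eq_small}
	|\Delta_k|\le2M\eps/k.
\end{equation}
So $|A_k|\le C/k$. For $n$ large depending on $\eps$, the compression of $A_k$ to $\Ker$ differs from $Q/k$ by at most $C\eps/k$.
Since $Q$ is positive semidefinite on $\Ker\cap E^\perp$, equation \eqref{eq_difference} yields
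\begin{align*}
	|\Delta^u_{k+1}|&\ge\big(1+(\lambda-C\eps)/k\big)|\Delta_k^u|,\\
	|\Delta^c_{k+1}|&\le|\Delta_k^c|+C\eps|\Delta_k^u|/k,\\
	|\Delta^s_{k+1}|&\le\vartheta|\Delta_k^s|+C|\Delta^u_k|/k,
\end{align*}
where $C$ does not depend on $\eps$, $n$, or $x$.
Fix $\eps$ with $C\eps\le\rho\lambda/2$. Then take $n$ so large that also $C/n\le(1-\vartheta)\eps$ and $4M\eps/n\le r$.
It follows that $|\Delta^u_{k+1}|\ge(1+\lambda/(2k))|\Delta_k^u|$, that $\Delta_{k+1}\in\mathcal C$, and that $|\Delta_{k+1}|\le r$.
This completes the induction.
Now $|\Delta_k^u|$ is positive and increasing, which contradicts \eqref{eq_small}.
So no such $x$ exists, and $\theta_n\in\mathcal W$.

\subsection{Proof of the theorem in case (b)}

Since $\pi(\theta^*)=0$, we have $\theta_n\in Y=Y_n$ for all large $n$.
Let $\mathcal C=\{\Delta\colon|\Delta-\Delta^u|<\rho|\Delta^u|\}$.
Suppose $x\in Y$ satisfies $\Delta_n\in\mathcal C$ and $|\Delta_n|\le r$.
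We show by induction that $|\Delta_k|\le2Mk^{-9/8}$ for all $k\ge n$.
For $k=n$, this follows from \eqref{eq_transversal}.

If the bound holds up to time $k$, then $\sum_{i=n}^k|A_i|\le Cn^{-1/8}$.
Since $|I-\gamma H|\le1$, equation \eqref{eq_difference} gives
\[
	\big|\Delta_{k+1}-(I-\gamma H)^{k+1-n}\Delta_n\big|\le Cn^{-1/8}|\Delta_n|.
\]
The matrix $I-\gamma H$ is the identity on $E$, and it preserves $E^\perp$ without expanding it.
For large $n$, we conclude that
\[
	|\Delta^u_{k+1}|\ge\tfrac12|\Delta_n^u|,\qquad|\Delta_{k+1}-\Delta_{k+1}^u|\le2\rho|\Delta_{k+1}^u|,\qquad|\Delta_{k+1}|\le r.
\]
Now \eqref{eq_transversal} and the definition of $Y$ complete the induction.
Thus, $\Delta_k\to0$, although $|\Delta_k^u|\ge|\Delta_n^u|/2>0$ for all $k\ge n$.
This contradiction shows that $\theta_n\in\mathcal W$ and completes the proof of Theorem \ref{thm_avoid}. \qed


\end{document}
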